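\documentclass[a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\uad}{U_{\rm ad}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\Eh}{\mathcal{E}_h}

\title{Non-coercive Neumann boundary control\\ with a drift in $L^p$, $2\le p\le\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear-quadratic Neumann control problem on a polygon, discretized with piecewise linear states and piecewise constant controls. The state equation has Lipschitz diffusion and nonnegative reaction coefficients and need not be coercive. Its drift $b$ is only assumed to lie in $L^p$, with no condition on its divergence or normal trace. On sufficiently fine shape-regular meshes the control error is $O(h|\log h|^{1/2})$ for $p=\infty$ and $O(h^{1-1/p})$ for $2<p<\infty$. In the critical case $p=2$ we pose the state equation in $W^{1,r}$ with $r>2$ and show that the same method still converges. If the principal part is the Laplacian, the error is then at most
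$Ch^{1/2}|\log h|\exp(\|b\|_{L^2}\sqrt{|\log h|/\omega})$, where $\omega$ is the \emph{smallest} interior angle. Examples with the Laplacian on quasi-uniform meshes show, for every polygon, that the first two rates are sharp in the worst case over balls of $L^p$. The third is sharp over small balls of $L^2$ up to a power of $|\log h|$, including the constant in the exponential.
\end{abstract}

\section{Introduction}\label{S1}

Let $\Omega\subset\mathbb R^2$ be a bounded, connected polygon, convex or not, with Lipschitz boundary $\Gamma$. The subject of this paper is the problem
\[
{\rm(P)}\quad \min_{u\in\uad}J(u):=\frac12\int_\Omega(y_u-y_d)^2\dx+\frac\nu2\int_\Gamma u^2\dx+\int_\Gamma y_u\,g_\varphi\dx .
\]
Here $y_d\in L^2(\Omega)$, $g_\varphi\in L^2(\Gamma)$, $\nu>0$, and $\uad=\{u\in L^2(\Gamma):u_a\le u\le u_b\}$ with constants $-\infty\le u_a<u_b\le\infty$. The state $y_u$ solves
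\begin{equation}\label{E1.1}
Ay+b\cdot\nabla y+a_0y=0\ \text{ in }\Omega,\qquad \partial_{n_A}y=u\ \text{ on }\Gamma .
\end{equation}
The operator $A$ is symmetric and elliptic with Lipschitz coefficients, and $a_0\ge0$; see Assumption \ref{A2.1}. We approximate the state by continuous piecewise linear functions and the control by piecewise constants.

For coercive state equations the error of such discretizations is well understood; see Casas, Mateos and Tr\"oltzsch 2005 \cite{CMT}, Apel, Pfefferer and R\"osch 2015 \cite{APR}, Winkler 2015 \cite{Winkler}, and Pfefferer and Vexler 2024 \cite{PV}. Apel, Mateos and R\"osch 2024 \cite{AMR} removed the coercivity assumption. They obtain every order $s^*\le1$ with $s^*<3\lambda_j/(2\mu_j)$ for the control, where $\lambda_j$ and $\mu_j$ are the singular exponents and the mesh grading parameters at the corners.

Their analysis contains an asymmetry. The regularity proof for the state uses only $b\in L^p(\Omega)^2$ with $p>2$. For the adjoint equation
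\[
A\varphi-\nabla\cdot(b\varphi)+a_0\varphi=y_u-y_d\ \text{ in }\Omega,\qquad \partial_{n_A}\varphi+\varphi\,b\cdot n=g_\varphi\ \text{ on }\Gamma,
\]
they also need $\nabla\cdot b$ and $b\cdot n$ in weighted $L^2$ and $H^{1/2}$ spaces. However, neither quantity occurs in (P) or in its discretization. We therefore ask: \emph{how fast does the discrete control converge if only the integrability of $b$ is known, and is $p>2$ needed at all?} We have not found this question in the literature.

It cannot be answered through second derivatives of the adjoint state. For $A=-\Delta$ and any $v\in W^{1,p}(\Omega)$, the function $e^v$ is an adjoint state for the drift $b=-\nabla v$. Nevertheless there are definite rates. For all sufficiently fine shape-regular meshes, and with $A=-\Delta$ in the last line, we prove
\begin{equation}\label{E1.2}
\|\bar u-\bar u_h\|_{L^2(\Gamma)}\le C\begin{cases}
h\,|\log h|^{1/2},&p=\infty,\\
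h^{1-1/p},&2<p<\infty,\\
h^{1/2}|\log h|\exp\big(\|b\|_{L^2(\Omega)}\sqrt{|\log h|/\omega}\,\big),&p=2,
\end{cases}
\end{equation}
where $\omega$ is the smallest interior angle of $\Omega$. Re-entrant corners do not affect these rates. The only corner that appears is the sharpest convex one.

Section \ref{S2} treats existence and uniqueness. For $p=2$ the space $H^1(\Omega)$ is unsuitable: the bilinear form need not be bounded on it, and an example of Filonov \cite{Filonov} shows that $H^1$ solutions of the Dirichlet problem need not be unique. We work in $W^{1,r}(\Omega)$ with $r>2$, as Lee \cite{Lee} does for the Dirichlet problem. The main tool is an estimate for the logarithm of the adjoint state, of the kind used by Droniou \cite{Droniou}. We combine it with the sharp Moser--Trudinger inequality of Chang and Yang \cite{CY}. Section \ref{S3} contains the regularity results.

In Section \ref{S4} we estimate the finite element error. Discrete stability comes from the argument of Schatz \cite{Schatz} and a discrete Meyers estimate; an estimate of the latter type was proved by Badr and Russ \cite{BR}. For $p>2$ we weight the error of the state with the distance to $\Gamma$ and use local energy estimates \cite{NS,DGS}. Pfefferer and Winkler \cite{PW} used these two tools together to approximate normal derivatives. For $p=2$ we let $r$ tend to $2$ with $h$.

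The main result is Theorem \ref{T5.2}. It implies \eqref{E1.2}, and it also gives order $h$ without mesh grading if $p>2$ and $b$ is regular near $\Gamma$. For $-\Delta y+y$, first order without grading is known; see \cite{Winkler}. In Section \ref{S6} we prove lower bounds for a model problem on an arbitrary polygon. In particular, first order can fail for a drift that is continuous on $\bar\Omega$, and no choice of corner grading parameters repairs this.

\section{Existence, uniqueness and a priori bounds for the state and adjoint state equations}\label{S2}

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\|\cdot\|_S$ for the norm of $L^2(S)$, and $d(x)=\operatorname{dist}(x,\Gamma)$. The following is assumed throughout.

\begin{assumption}\label{A2.1}
We have $Ay=-\nabla\cdot(\mathbf a\nabla y)$ with a symmetric Lipschitz matrix $\mathbf a$ such that $\mathbf a\xi\cdot\xi\ge\Lambda|\xi|^2$, $\Lambda>0$. The drift satisfies $b\in L^p(\Omega)^2$ for some $p\in[2,\infty]$. The function $a_0\ge0$ is not identically zero, $a_0\in L^{4/3}(\Omega)$, and $d^{1/2}a_0\in L^2(\Omega)$.
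\end{assumption}

The last two conditions hold if $a_0\in L^2(\Omega)$. They also hold in the corner-weighted spaces $L^2_{\vec\beta}(\Omega)$, $\beta_j<1/2$, used in \cite[Section 5]{AMR}.

For $|\sigma|\le1/2$ let
\[
X_\sigma=W^{1,2/(1-\sigma)}(\Omega).
\]
Thus $X_0=H^1(\Omega)$, the exponents of $X_\sigma$ and $X_{-\sigma}$ are conjugate, and all these spaces have traces in $L^2(\Gamma)$. For $\sigma>0$,
\[
H^{1+\sigma}(\Omega)\hookrightarrow X_\sigma\hookrightarrow C(\bar\Omega),\qquad
X_{-\sigma}\hookrightarrow L^{2/\sigma}(\Omega),\qquad H^{1-\sigma}(\Omega)\hookrightarrow L^{2/\sigma}(\Omega).
\]
The bilinear form of \eqref{E1.1} is $a=a_1+c$, where
\[
a_1(y,z)=\int_\Omega(\mathbf a\nabla y\cdot\nabla z+yz)\dx,\qquad
c(y,z)=\int_\Omega\big(b\cdot\nabla y+(a_0-1)y\big)z\dx .
\]
H\"older's inequality, with $y,z\in L^8(\Omega)$ in the reaction term, gives
\begin{equation}\label{E2.1}
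|c(y,z)|\le C(1+\|b\|_2)\|y\|_{X_\sigma}\|z\|_{2/\sigma}\quad\text{uniformly for }0<\sigma\le1/4 .
\end{equation}

The spaces $X_\sigma$ and $X_{-\sigma}'$ form complex interpolation scales. Hence the Lax--Milgram lemma and \v Sne\u\i berg's stability theorem, in the quantitative form of \cite[Appendix A]{ABES}, give the following.

\begin{lemma}\label{L2.2}
Let $t$ be a bilinear form with $|t(y,z)|\le K\|y\|_{X_\sigma}\|z\|_{X_{-\sigma}}$ for $|\sigma|\le1/2$ and $t(y,y)\ge K^{-1}\|y\|_{X_0}^2$. There are $\sigma_0\in(0,1/4]$ and $C$, depending only on $K$ and $\Omega$, such that for $|\sigma|\le\sigma_0$ the map $y\mapsto t(y,\cdot)$ is an isomorphism from $X_\sigma$ onto $X_{-\sigma}'$ whose inverse has norm at most $C$.
\end{lemma}

We fix $\sigma_0$ so that the lemma applies to $a_1$ and to the form in the proof of Lemma \ref{L4.1}. If $p>2$, we also require $\sigma_0\le1/2-1/p$. We split
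\begin{equation}\label{E2.2}
b=b'+b'',\qquad \|b'\|_2\le B_0,\qquad\|b''\|_\infty\le R .
\end{equation}
The number $B_0\in(0,1]$ does not depend on $b$. It is chosen small enough for the absorption steps in Theorems \ref{T3.2} and \ref{T4.2}. Truncation gives such a splitting for every $b\in L^2(\Omega)^2$.

The constants $C$ and $h_0$ may depend on $\Omega$, $A$, $a_0$, $p$, $\nu$, $u_a$, $u_b$ and the shape regularity of the meshes. They do not depend on $h$ or on the variable exponent $\sigma$. \emph{They depend on $b$ only through a bound for $\|b\|_p$ if $p>2$, and only through $R$ if $p=2$.}

Our right-hand sides have the form $\ell(z)=\int_\Omega fz\dx+\int_\Gamma gz\dx$ with $f\in L^2(\Omega)$ and $g\in L^2(\Gamma)$. We set $\|\ell\|=\|f\|_2+\|g\|_\Gamma$ and $m(\ell)=\|f\|_1+\|g\|_{L^1(\Gamma)}$. The state and adjoint state equations are
\begin{align}
y&\in X_{\sigma_0},& a(y,z)&=\ell(z)\quad\forall z\in X_{-\sigma_0},\label{E2.3}\\
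\varphi&\in X_{-\sigma_0},& a(z,\varphi)&=\ell(z)\quad\forall z\in X_{\sigma_0}.\label{E2.4}
\end{align}
The state $y_u$ is the solution of \eqref{E2.3} for $f=0$ and $g=u$.

The smallest angle $\omega$ enters through the inequality \cite[Proposition 2.3]{CY}
\begin{equation}\label{E2.5}
\int_\Omega e^{2\omega v^2}\dx\le C_\Omega\quad\text{if }v\in H^1(\Omega),\ \int_\Omega v\dx=0,\ \|\nabla v\|_2\le1 .
\end{equation}

\begin{lemma}\label{L2.3}
Let $b$ be bounded and let $\varphi\in H^1(\Omega)$ satisfy $a(z,\varphi)=\ell(z)$ for all $z\in H^1(\Omega)$. Let $k>0$ with $k\ge m(\ell)$, and put
\[
\gamma=\Lambda^{-1}\|b\|_{\{|\varphi|>k\}}+\big(m(\ell)/(\Lambda k)\big)^{1/2}.
\]
Then $\|\varphi\|_{2/\sigma}\le Ck\exp\big(\gamma^2/(4\omega\sigma)\big)$ for $0<\sigma\le1$, where $C$ depends on $b$ only through a bound for $\|b\|_2$.
\end{lemma}

\begin{proof}
The functions $v=\log\max\{1,|\varphi|/k\}$ and $z=k^{-1}(1-e^{-v})\operatorname{sign}\varphi$ are Lipschitz functions of $\varphi$. On $\{|\varphi|>k\}$ we have $\nabla v=\nabla\varphi/\varphi$ and $\nabla z=\nabla\varphi/\varphi^2$, and both gradients vanish elsewhere. Since $|z|\le1/k$, testing with $z$ gives
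\[
\int_\Omega\big(\mathbf a\nabla v\cdot\nabla v+b\cdot\nabla v+a_0(e^v-1)\big)\dx\le m(\ell)/k .
\]
Therefore
\[
\Lambda\|\nabla v\|_2^2+\int_\Omega a_0v\dx\le\|b\|_{\{|\varphi|>k\}}\|\nabla v\|_2+m(\ell)/k .
\]
It follows that $\|\nabla v\|_2\le\gamma\le C$ and $\int_\Omega a_0v\dx\le C$. The mean value $\bar v$ of $v$ is bounded, because
\[
\bar v\int_\Omega a_0\dx\le\int_\Omega a_0v\dx+\|a_0\|_{4/3}\|v-\bar v\|_4\le C .
\]
If $\gamma=0$, then $v=\bar v$ and we are done. Otherwise Young's inequality gives
\[
\frac2\sigma(v-\bar v)\le2\omega\frac{(v-\bar v)^2}{\gamma^2}+\frac{\gamma^2}{2\omega\sigma^2}.
\]
The claim follows from \eqref{E2.5} and $|\varphi|\le ke^v$.
\end{proof}

\begin{theorem}\label{T2.4}
For $0<\sigma\le\sigma_0$ the map $\mathcal A:y\mapsto a(y,\cdot)$ is an isomorphism from $X_\sigma$ onto $X_{-\sigma}'$. In particular, \eqref{E2.3} and \eqref{E2.4} have unique solutions, which do not change if $\sigma_0$ is decreased. They satisfy
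\begin{equation}\label{E2.6}
\|\varphi\|_{X_{-\sigma_0}}\le C\,m(\ell),\qquad\|y\|_\infty+\|y\|_{H^1(\Omega)}\le C\|\ell\|,
\end{equation}
where $C$ depends on $b$ only through a bound for $\|b\|_2$.
\end{theorem}

\begin{proof}
Suppose first that $b$ is bounded and $0\le\sigma\le\sigma_0$. Then $|c(y,z)|$ is bounded by a multiple of $\|y\|_{H^1(\Omega)}\|z\|_5$, and $X_{-\sigma}$ is compactly embedded in $L^5(\Omega)$. So $c$ defines a compact operator, and by Lemma \ref{L2.2} the operator $\mathcal A$ is Fredholm of index zero. Lemma \ref{L2.3} with $\ell=0$ and $k\to0$ shows that its adjoint is injective on $H^1(\Omega)$. Hence $\mathcal A$ is an isomorphism for $\sigma=0$.

Now let $b\in L^2(\Omega)^2$ and $\sigma>0$. Let $a^n$ and $\mathcal A^n$ correspond to $b^n=b\,1_{\{|b|\le n\}}$. Then $\mathcal A^n\to\mathcal A$ in norm. So $c$ again defines a compact operator and $\mathcal A$ has index zero. Suppose $\mathcal Ay=0$, and let $\varphi^n\in H^1(\Omega)$ solve $a^n(z,\varphi^n)=\int_\Omega yz\dx$. By Lemma \ref{L2.3} these functions are bounded in $L^{2/\sigma}(\Omega)$, and
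\[
\|y\|_2^2=a^n(y,\varphi^n)-a(y,\varphi^n)\le\|b^n-b\|_2\|\nabla y\|_{2/(1-\sigma)}\|\varphi^n\|_{2/\sigma}\to0 .
\]
Thus $\mathcal A$ is an isomorphism. Moreover, the solutions of \eqref{E2.4} for $b^n$ converge in $X_{-\sigma_0}$ to the solution for $b$.

For bounded $b$, Lemma \ref{L2.2} and \eqref{E2.1} give
\begin{equation}\label{E2.7}
\|\varphi\|_{X_{-\sigma}}\le C\big(\|\ell\|_{X_\sigma'}+\|\varphi\|_{2/\sigma}\big),\qquad0<\sigma\le\sigma_0 .
\end{equation}
Take $\sigma=\sigma_0$ and use Lemma \ref{L2.3} with $k=m(\ell)$. This proves the first bound in \eqref{E2.6} for $b^n$, and in the limit for $b$. By duality it implies $\|y\|_\infty\le C\|\ell\|$. Finally, testing \eqref{E2.3} with $y$ yields $\Lambda\|\nabla y\|_2^2\le(\|b\|_2\|\nabla y\|_2+m(\ell))\|y\|_\infty$.
\end{proof}

\section{Regularity of the state and of the adjoint state}\label{S3}

Let $w=G(f,g)\in H^1(\Omega)$ denote the solution of $a_1(w,z)=\langle f,z\rangle+\int_\Gamma gz\dx$. All singular exponents of a polygon exceed $1/2$. Hence \cite[Theorem 3.4(a)]{AMR}, applied with $b=0$ and $a_0=1$, gives
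\begin{equation}\label{E3.1}
\|G(f,g)\|_{H^{1+\tau}(\Omega)}\le C\big(\|f\|_{H^{1-\tau}(\Omega)'}+\|g\|_\Gamma\big),\qquad\tau\in\{\sigma_0,1/2\}.
\end{equation}
Note that $L^{4/3}(\Omega)\hookrightarrow H^{1/2}(\Omega)'$. Let $W$ be the space of functions with finite norm
\[
\|w\|_W=\|w\|_{H^{3/2}(\Omega)}+\|d^{1/2}\nabla^2w\|_2 .
\]
We fix a Whitney covering of $\Omega$ by discs $D_i$ with centres $x_i$ and radii $r_i=d(x_i)/4$, such that the concentric discs $3D_i$ have bounded overlap. On $3D_i$ we have $r_i\le d\le7r_i$. If $\bar v_i$ is the mean of $v$ over $3D_i$, the definition of the Slobodecki\u\i{} seminorm gives
\begin{equation}\label{E3.2}
\sum_ir_i^{-1}\|v-\bar v_i\|_{3D_i}^2\le C\sum_i|v|^2_{H^{1/2}(3D_i)}\le C|v|_{H^{1/2}(\Omega)}^2 .
\end{equation}

\begin{lemma}\label{L3.1}
We have $\|G(f,g)\|_W\le C(\|f\|_{4/3}+\|d^{1/2}f\|_2+\|g\|_\Gamma)$. Moreover, for $2<q\le4$,
\begin{equation}\label{E3.3}
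\|b\cdot\nabla z\|_{4/3}\le C\|b\|_2\|z\|_{H^{3/2}(\Omega)},\qquad
\|d^{1/2}b\cdot\nabla z\|_2\le C_q\|b\|_q\|z\|_W,
\end{equation}
with constants independent of $b$.
\end{lemma}

\begin{proof}
Let $w=G(f,g)$. Let $\pi_i$ be the affine function for which $w-\pi_i$ and its gradient have mean zero on $3D_i$. Then $A(w-\pi_i)=f-w-A\pi_i$ and $|A\pi_i|\le C|\nabla\pi_i|$. The scaled interior $H^2$ estimate and Poincar\'e's inequality give
\[
\|\nabla^2w\|_{D_i}\le C\big(r_i^{-1}\|\nabla w-\nabla\pi_i\|_{3D_i}+\|f\|_{3D_i}+\|w\|_{H^1(3D_i)}\big).
\]
We square, multiply by $r_i$ and sum. Then \eqref{E3.2} for $v=\nabla w$ and \eqref{E3.1} prove the first claim.

The first inequality in \eqref{E3.3} follows from $H^{1/2}(\Omega)\hookrightarrow L^4(\Omega)$. For the second, let $1/s=1/2-1/q$, so that $4\le s<\infty$. Sobolev's inequality on $D_i$ gives
\[
\|d^{1/2}\nabla z\|_{L^s(D_i)}\le Cr_i^{2/s}\big(\|d^{1/2}\nabla^2z\|_{D_i}+\|\nabla z\|_{L^4(D_i)}\big).
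\]
Summing the $s$-th powers yields $\|d^{1/2}\nabla z\|_s\le C\|z\|_W$, and H\"older's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{T3.2}
The solution of \eqref{E2.3} satisfies $\|y\|_{H^{3/2}(\Omega)}\le C\|\ell\|$. If $p>2$, then $\|y\|_W\le C\|\ell\|$.
\end{theorem}

\begin{proof}
With the splitting \eqref{E2.2},
\[
y+G(b'\cdot\nabla y,0)=G\big(f-b''\cdot\nabla y-(a_0-1)y,\,g\big).
\]
By \eqref{E2.6} and Lemma \ref{L3.1}, the right-hand side is bounded in $W$ by $C\|\ell\|$. If $B_0$ is small, the map $z\mapsto G(b'\cdot\nabla z,0)$ has norm at most $1/2$ on $X_{\sigma_0}$, by Lemma \ref{L2.2}, and on $H^{3/2}(\Omega)$, by \eqref{E3.1} and \eqref{E3.3}. So the Neumann series for $y$ converges in $H^{3/2}(\Omega)$.

If $p>2$, fix $q\in(2,4]$ with $q<p$. Truncating $b$ at a level that depends only on $\|b\|_p$ makes $\|b'\|_q$ as small as we wish. By Lemma \ref{L3.1} the series then converges in $W$.
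\end{proof}

To describe the adjoint state for $p=2$ we introduce
\[
\beta(L)=\sup\{\|b\|_E:\ E\subset\Omega,\ |E|\le1/L\}.
\]
Clearly $\beta(L)\le\|b\|_2$, and $\beta(L)\to0$ as $L\to\infty$.

\begin{theorem}\label{T3.3}
Let $\varphi$ solve \eqref{E2.4}.

\noindent{\rm(a)} If $p>2$, then $\|\varphi\|_{X_{\sigma_0}}\le C\|\ell\|$.

\noindent{\rm(b)} There is $L_0\ge1$, depending on $b$ only through a bound for $\|b\|_2$, such that for $L\ge L_0$ and $0<\sigma\le\sigma_0$
\[
\|\varphi\|_{X_{-\sigma}}\le CL\exp\Big(\frac{\gamma_L^2}{4\omega\sigma}\Big)\|\ell\|,\qquad
\gamma_L=\frac{\beta(L)}\Lambda+\frac1{\sqrt{\Lambda L}} .
\]
\end{theorem}

\begin{proof}
(a) Since $\frac1p+\frac{1+\sigma_0}2+\frac{\sigma_0}2\le1$, we have
\begin{equation}\label{E3.4}
|c(z,\phi)|\le C\|z\|_{X_{-\sigma_0}}\|\phi\|_{X_{-\sigma_0}} .
\end{equation}
By \eqref{E2.6}, the functional $a_1(\cdot,\varphi)=\ell-c(\cdot,\varphi)$ is bounded in $X_{-\sigma_0}'$ by $C\|\ell\|$. Now use Lemma \ref{L2.2}, for existence in $X_{\sigma_0}$ and for uniqueness in $X_{-\sigma_0}$.

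(b) Let $b$ be bounded and $m=m(\ell)>0$. By \eqref{E2.6} and Chebyshev's inequality, $|\{|\varphi|>mL\}|\le CL^{-2}\le1/L$ for $L\ge L_0$. In Lemma \ref{L2.3} with $k=mL$ we thus have $\gamma\le\gamma_L$, and \eqref{E2.7} gives the claim. Truncation does not increase $\beta(L)$. So the general case follows from the convergence noted in the proof of Theorem \ref{T2.4} and from weak lower semicontinuity.
\end{proof}

\section{Discretization}\label{S4}

Let $\mathcal T_h$ be conforming, uniformly shape-regular triangulations of $\Omega$ with element diameters $h_T\le h\le1/2$. Quasi-uniformity is not required, so the graded meshes of \cite{AMR} are included. Let $Y_h$ be the space of continuous piecewise linear functions, $I_h$ the Lagrange interpolation operator, and $R_h$ the Ritz projection onto $Y_h$ with respect to $a_1$. Let $U_h$ be the space of functions that are constant on each boundary edge, and $Q_h$ the $L^2(\Gamma)$ projection onto $U_h$.

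Scaling to a reference element gives, for $\tau\in\{\sigma_0,1/2\}$ and $0\le\sigma\le\tau$,
\begin{align}
\|w-I_hw\|_{X_\sigma}&\le Ch^{\tau-\sigma}\|w\|_{H^{1+\tau}(\Omega)},\label{E4.1}\\
\|z-Q_hz\|_\Gamma&\le Ch^{1/2-\sigma}\|z\|_{X_{-\sigma}},\qquad
\|z-Q_hz\|_\Gamma\le Ch\|z\|_{H^{3/2}(\Omega)} .\label{E4.2}
\end{align}
The local estimates can be summed because $2/(1+\sigma)\le2\le2/(1-\sigma)$. The last estimate uses that traces of $H^{3/2}(\Omega)$ functions are in $H^1$ on each side of the polygon.

\begin{lemma}\label{L4.1}
For $|\sigma|\le\sigma_0$ and $v_h\in Y_h$,
\[
\|v_h\|_{X_\sigma}\le C\sup_{0\ne z_h\in Y_h}\frac{a_1(v_h,z_h)}{\|z_h\|_{X_{-\sigma}}} .
\]
Consequently, for $0\le\sigma\le\sigma_0$, estimate \eqref{E4.1} also holds with $R_h$ in place of $I_h$.
\end{lemma}

\begin{proof}
The Scott--Zhang projection $\Pi$ onto $Y_h$ is bounded on all spaces $X_\sigma$, uniformly over shape-regular meshes \cite{SZ}. Hence the form
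\[
t(y,z)=a_1(\Pi y,\Pi z)+a_1(y-\Pi y,z-\Pi z)
\]
is uniformly bounded on $X_\sigma\times X_{-\sigma}$, and $t(y,y)\ge\frac12a_1(y,y)$. Since $t(v_h,z)=a_1(v_h,\Pi z)$, Lemma \ref{L2.2} gives the inequality. It implies that the projection $R_h$ is uniformly bounded on $X_\sigma$, and hence quasi-optimal.
\end{proof}

\begin{theorem}\label{T4.2}
There is $h_0>0$ such that for $h\le h_0$ the problems
\[
a(y_h,z_h)=\ell(z_h),\qquad a(z_h,\varphi_h)=\ell(z_h)\qquad\forall z_h\in Y_h
\]
have unique solutions $y_h,\varphi_h\in Y_h$. With $y$ from \eqref{E2.3},
\begin{equation}\label{E4.3}
\|y-y_h\|_{X_{\sigma_0}}\le Ch^{1/2-\sigma_0}\|\ell\| .
\end{equation}
If $p>2$, then also $\|\varphi_h\|_{X_{\sigma_0}}\le C\|\ell\|$.
\end{theorem}

\begin{proof}
For $\phi_h\in Y_h$ put $S=\sup_{z_h}a(z_h,\phi_h)/\|z_h\|_{X_{\sigma_0}}$. Lemma \ref{L4.1} and \eqref{E2.2} give
\[
\|\phi_h\|_{X_{-\sigma_0}}\le C_1B_0\|\phi_h\|_{X_{-\sigma_0}}+C(S+\|\phi_h\|_4),
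\]
where $C_1$ does not depend on $b$. We take $C_1B_0\le1/2$ and interpolate $L^4(\Omega)$ between $L^2(\Omega)$ and $L^8(\Omega)\supset X_{-\sigma_0}$. This yields $\|\phi_h\|_{X_{-\sigma_0}}\le C(S+\|\phi_h\|_2)$.

Let $w$ solve \eqref{E2.3} with $f=\phi_h$ and $g=0$. By Theorem \ref{T3.2} and \eqref{E4.1},
\[
\|\phi_h\|_2^2=a(w-I_hw,\phi_h)+a(I_hw,\phi_h)\le C\big(h^{1/2-\sigma_0}\|\phi_h\|_{X_{-\sigma_0}}+S\big)\|\phi_h\|_2 .
\]
Thus $\|\phi_h\|_{X_{-\sigma_0}}\le CS$ for small $h$. The system is square, so the transposed inf-sup condition holds with the same constant. This gives unique solvability, the bound $\|\varphi_h\|_{X_{-\sigma_0}}\le C\|\ell\|$, and quasi-optimality of $y_h$ in $X_{\sigma_0}$, which implies \eqref{E4.3}. The last claim follows from Lemma \ref{L4.1} and \eqref{E3.4}.
\end{proof}

For $p>2$ we need a finer norm. For $v\in H^1(\Omega)$ let
\[
N_h(v)=\|(d+h)^{1/2}\nabla v\|_2+\|v\|_{H^{1/2}(\Omega)}+\|v\|_\Gamma .
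\]

\begin{lemma}\label{L4.3}
{\rm(a)} For $w\in W$ we have $N_h(w-R_hw)\le Ch\|w\|_W$.

\noindent{\rm(b)} For $g\in L^2(\Gamma)$ we have $N_h\big(G(0,g-Q_hg)\big)\le Ch\|g\|_\Gamma$.
\end{lemma}

\begin{proof}
(a) Let $\|w\|_W=1$ and $\eta=w-R_hw$. We first show that
\begin{equation}\label{E4.4}
h^{1/2}\|\eta\|_{H^1(\Omega)}+\|\eta\|_{H^{1/2}(\Omega)}+\|\eta\|_\Gamma\le Ch .
\end{equation}
The first term is bounded by \eqref{E4.1}. For $\psi=G(\tilde f,\tilde g)$ we have
\[
\langle\tilde f,\eta\rangle+\int_\Gamma\tilde g\eta\dx=a_1(\eta,\psi-I_h\psi)\le Ch\|\psi\|_{H^{3/2}(\Omega)},
\]
so \eqref{E3.1} bounds the other two.

Next consider a Whitney disc with $r_i\ge h$. The union $D^*$ of the triangles that meet $2D_i$ lies in $3D_i$. Choose $\chi\in C_c^\infty(2D_i)$ with $0\le\chi\le1$, $\chi=1$ on $D_i$, and $|\nabla^j\chi|\le Cr_i^{-j}$ for $j=1,2$. Put
\begin{gather*}
\xi=w-I_hw,\qquad v_h=\eta-\bar\eta_i-\xi\in Y_h,\qquad z_h=I_h(\chi v_h),\\
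E_i=\|\nabla\eta\|_{3D_i},\qquad P_i=h\|\nabla^2w\|_{3D_i}+r_i^{-1}\|\eta-\bar\eta_i\|_{3D_i} .
\end{gather*}
The standard interpolation estimates give
\[
\|\nabla\xi\|_{D^*}+r_i^{-1}\big(\|\xi\|_{D^*}+\|v_h\|_{D^*}+\|z_h\|_{D^*}\big)\le CP_i .
\]
Since $v_h$ is piecewise linear, they also give
\[
\|\nabla(\chi v_h-z_h)\|_{D^*}\le Ch\big(r_i^{-1}\|\nabla v_h\|_{D^*}+r_i^{-2}\|v_h\|_{D^*}\big)\le C\big(hr_i^{-1}E_i+P_i\big).
\]
Using $a_1(\eta,z_h)=0$ we can write
\[
\int_\Omega\chi\,\mathbf a\nabla\eta\cdot\nabla\eta\dx
=\int_\Omega\mathbf a\nabla\eta\cdot\big(\nabla(\chi\xi)+\nabla(\chi v_h-z_h)-(\eta-\bar\eta_i)\nabla\chi\big)\dx-\int_\Omega\eta z_h\dx .
\]
Hence
\begin{equation}\label{E4.5}
r_i\|\nabla\eta\|_{D_i}^2\le C\big(r_iE_iP_i+hE_i^2+r_i\|\eta\|_{3D_i}P_i\big).
\end{equation}
Let $Z=\|(d+h)^{1/2}\nabla\eta\|_2$. Then $\sum_ir_iE_i^2\le CZ^2$, while $\sum_ir_iP_i^2\le Ch^2$ by \eqref{E3.2} and \eqref{E4.4}. The discs with $r_i<h$ contribute at most $Ch\|\nabla\eta\|_2^2\le Ch^2$ to $Z^2$. Summing \eqref{E4.5} over the others, we obtain $Z^2\le C(Zh+h^2)$, that is, $Z\le Ch$.

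(b) Let $\|g\|_\Gamma=1$ and $\eta=G(0,g-Q_hg)$. Then $a_1(\eta,\psi)=\int_\Gamma g(\psi-Q_h\psi)\dx$. We take $\psi=\eta$ and $\psi=G(\tilde f,\tilde g)$ and use \eqref{E4.2} to obtain \eqref{E4.4} again. The choice $\psi=\chi(\eta-\bar\eta_i)$, which vanishes on $\Gamma$, gives \eqref{E4.5} with $P_i=r_i^{-1}\|\eta-\bar\eta_i\|_{3D_i}$. The summation is the same as in (a).
\end{proof}

We now define the rate. For a vector field $b_1$ let
\[
\|b_1\|_*=\|b_1\|_4+\|\nabla\cdot b_1\|_{4/3}+\|b_1\cdot n\|_\Gamma ,
\]
where $b_1\cdot n$ is defined by Green's formula. With the infimum taken over all fields for which this norm is finite, put
\[
K_h(b)=\inf_{b_1}\big\{\|b_1\|_*+\|(d+h)^{-1/2}(b-b_1)\|_2\big\}
\]
and
\begin{equation}\label{E4.6}
\Eh=\begin{cases}
h\,(1+K_h(b))&\text{if }p>2,\\[1ex]
h^{1/2}|\log h|\exp\Big(\dfrac{\beta(|\log h|)}\Lambda\sqrt{\dfrac{|\log h|}\omega}\,\Big)&\text{if }p=2 .
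\end{cases}
\end{equation}
For $u\in L^2(\Gamma)$ let $y_h(u)$ be the Galerkin approximation of $y_u$.

\begin{theorem}\label{T4.4}
There is $h_0>0$ such that for $h\le h_0$, all $u\in L^2(\Gamma)$ and all solutions $\varphi$ of \eqref{E2.4},
\begin{align}
\|y_u-y_h(u)\|_2+\|y_u-y_h(u)\|_\Gamma&\le C\Eh\|u\|_\Gamma,\label{E4.7}\\
\|\varphi-Q_h\varphi\|_\Gamma&\le C\Eh\|\ell\| .\label{E4.8}
\end{align}
\end{theorem}

\begin{proof}
Let $\|u\|_\Gamma=\|\ell\|=1$, $y=y_u$ and $y_h=y_h(u)$. For \eqref{E4.7} it suffices to bound $\ell(y-y_h)$.

\emph{Case 1: $p>2$.} For $v\in H^1(\Omega)$ and $\phi\in X_{\sigma_0}$,
\[
\int_\Omega(b_1\cdot\nabla v)\phi\dx=\int_\Gamma v\phi\,b_1\cdot n\dx-\int_\Omega v\,(\phi\,\nabla\cdot b_1+b_1\cdot\nabla\phi)\dx .
\]
This is Green's formula for smooth $v$ and $\phi$, and it extends by density. The right-hand side is bounded by $C\|b_1\|_*(\|v\|_\Gamma+\|v\|_4)\|\phi\|_{X_{\sigma_0}}$. To the term with $b-b_1$ we apply the Cauchy--Schwarz inequality with weight $d+h$. The reaction term is at most $\|a_0-1\|_{4/3}\|v\|_4\|\phi\|_\infty$. Altogether,
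\begin{equation}\label{E4.9}
|c(v,\phi)|\le C(1+K_h(b))\,N_h(v)\,\|\phi\|_{X_{\sigma_0}} .
\end{equation}
Let $\eta=y-R_hy$. By Galerkin orthogonality,
\[
\ell(R_hy-y_h)=a(R_hy-y_h,\varphi_h)=-a(\eta,\varphi_h)=-c(\eta,\varphi_h).
\]
Thus $\ell(y-y_h)=\ell(\eta)-c(\eta,\varphi_h)$. Now \eqref{E4.7} follows from \eqref{E4.9}, Lemma \ref{L4.3}(a), and Theorems \ref{T3.2} and \ref{T4.2}.

For $\tilde g\in L^2(\Gamma)$ and $w=G(0,\tilde g-Q_h\tilde g)$ we have
\[
\int_\Gamma\tilde g(\varphi-Q_h\varphi)\dx=a_1(w,\varphi)=\ell(w)-c(w,\varphi).
\]
So \eqref{E4.8} follows from \eqref{E4.9}, Lemma \ref{L4.3}(b) and Theorem \ref{T3.3}(a).

\emph{Case 2: $p=2$.} Let $0<\sigma\le\sigma_0$ and $\zeta=\varphi-R_h\varphi$. For $\tilde f\in L^{2/(2-\sigma_0)}(\Omega)$ and $\psi=G(\tilde f,0)$ we have $\int_\Omega\tilde f\zeta\dx=a_1(\psi-R_h\psi,\varphi)$. Hence \eqref{E3.1} and Lemma \ref{L4.1}, both with $\tau=\sigma_0$, give
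\[
\|\zeta\|_{2/\sigma_0}\le Ch^{\sigma_0-\sigma}\|\varphi\|_{X_{-\sigma}} .
\]
By Galerkin orthogonality,
\[
\ell(y-y_h)=a(y-y_h,\zeta)=a_1(y-R_hy,\varphi)+c(y-y_h,\zeta).
\]
We estimate the first term by Lemma \ref{L4.1} and Theorem \ref{T3.2}, and the second by \eqref{E2.1} and \eqref{E4.3}. Together with \eqref{E4.2}, this shows
\[
|\ell(y-y_h)|+\|\varphi-Q_h\varphi\|_\Gamma\le Ch^{1/2-\sigma}\|\varphi\|_{X_{-\sigma}}
\]
with $C$ independent of $\sigma$. By Theorem \ref{T3.3}(b) with $L=|\log h|$, the right-hand side is at most
\[
Ch^{1/2}L\exp\Big(\sigma L+\frac{\gamma_L^2}{4\omega\sigma}\Big).
\]
Choose $\sigma=\gamma_L/(2\sqrt{\omega L})$, which lies in $(0,\sigma_0]$ for small $h$. The exponent becomes
$\gamma_L\sqrt{L/\omega}=\Lambda^{-1}\beta(L)\sqrt{L/\omega}+(\Lambda\omega)^{-1/2}$, and both estimates follow.
\end{proof}

\section{Analysis of the control problem}\label{S5}

For $h\le h_0$, let $J_h$ be the functional $J$ with $y_u$ replaced by $y_h(u)$. The discrete problem is
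\[
{\rm(P}_h{\rm)}\quad\min_{u_h\in U_h\cap\uad}J_h(u_h).
\]
We write $(\cdot,\cdot)_\Gamma$ for the scalar product of $L^2(\Gamma)$ and identify derivatives with their Riesz representatives. As in \cite{AMR}, we collect the data in one number, here
\[
M_d=1+\|y_d\|_2+\|g_\varphi\|_\Gamma .
\]

\begin{lemma}\label{L5.1}
Problems {\rm(P)} and {\rm(P$_h$)} have unique solutions $\bar u$ and $\bar u_h$. They are characterized by
\begin{equation}\label{E5.1}
(J'(\bar u),u-\bar u)_\Gamma\ge0\quad\forall u\in\uad,\qquad
(J_h'(\bar u_h),u_h-\bar u_h)_\Gamma\ge0\quad\forall u_h\in U_h\cap\uad .
\end{equation}
Let $\bar y=y_{\bar u}$, and let $\bar\varphi$ solve \eqref{E2.4} with $f=\bar y-y_d$ and $g=g_\varphi$. Then $J'(\bar u)=\bar\varphi+\nu\bar u$, $\bar u=\operatorname{Proj}_{[u_a,u_b]}(-\bar\varphi/\nu)$, and $\|\bar u\|_\Gamma+\|\bar y\|_2\le CM_d$.
\end{lemma}

\begin{proof}
By Theorems \ref{T2.4} and \ref{T4.2}, both functionals are continuous, quadratic and strongly convex on $L^2(\Gamma)$. This gives existence, uniqueness and \eqref{E5.1}. The formula for $J'$ follows by testing \eqref{E2.4} with states, and it implies the projection formula. For a fixed constant $u_0\in\uad$, strong convexity and \eqref{E5.1} yield $\nu\|\bar u-u_0\|_\Gamma\le\|J'(u_0)\|_\Gamma\le CM_d$. The bound for $\bar y$ follows from \eqref{E2.6}.
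\end{proof}

\begin{theorem}\label{T5.2}
Let Assumption \ref{A2.1} hold and let $\Eh$ be given by \eqref{E4.6}. Then, for shape-regular meshes with $h\le h_0$,
\[
\|\bar u-\bar u_h\|_{L^2(\Gamma)}+\|\bar y-y_h(\bar u_h)\|_{L^2(\Omega)}\le C\,\Eh\,M_d .
\]
In particular, $\Eh$ may be replaced by
\begin{itemize}
\item[\rm(a)] $h$, if $p>2$ and $b$ coincides near $\Gamma$ with a field $b_1$ such that $\|b_1\|_*<\infty$; here $C$ also depends on $b_1$ and on the neighbourhood;
\item[\rm(b)] $h|\log h|^{1/2}$, if $p=\infty$;
\item[\rm(c)] $h^{1-1/p}$, if $2<p<\infty$;
\item[\rm(d)] $h^{1/2}|\log h|\exp\big(\Lambda^{-1}\|b\|_2\sqrt{|\log h|/\omega}\,\big)$, if $p=2$.
\end{itemize}
For each fixed $b\in L^2(\Omega)^2$, the error is at most $h^{1/2}\exp\big(o(\sqrt{|\log h|})\big)M_d$ as $h\to0$.
\end{theorem}

\begin{proof}
The function $\operatorname{Proj}_{[u_a,u_b]}(-Q_h\bar\varphi/\nu)$ belongs to $U_h$. Hence the projection formula and \eqref{E4.8} give
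\begin{equation}\label{E5.2}
\nu\|\bar u-Q_h\bar u\|_\Gamma\le\|\bar\varphi-Q_h\bar\varphi\|_\Gamma\le C\Eh M_d .
\end{equation}
Put $e=Q_h\bar u-\bar u_h$ and note that $Q_h\bar u\in\uad$. Strong convexity and the two inequalities \eqref{E5.1} imply
\begin{align*}
\nu\|e\|_\Gamma^2&\le(J_h'(Q_h\bar u)-J_h'(\bar u_h),e)_\Gamma\\
&\le(J_h'(Q_h\bar u)-J'(\bar u),e)_\Gamma+(J'(\bar u),Q_h\bar u-\bar u)_\Gamma .
\end{align*}
In the last term we may replace $J'(\bar u)$ by $(I-Q_h)(\bar\varphi+\nu\bar u)$. By \eqref{E5.2}, this term is at most $C\Eh^2M_d^2$.

The maps $u\mapsto y_h(u)$ are uniformly bounded from $L^2(\Gamma)$ to $L^2(\Omega)$, so $\|J_h'(Q_h\bar u)-J_h'(\bar u)\|_\Gamma\le C\Eh M_d$. Furthermore, for $v\in L^2(\Gamma)$,
\begin{align*}
(J_h'(\bar u)-J'(\bar u),v)_\Gamma={}&\int_\Omega(y_h(\bar u)-\bar y)\,y_h(v)\dx+\int_\Omega(\bar y-y_d)(y_h(v)-y_v)\dx\\
&+\int_\Gamma g_\varphi(y_h(v)-y_v)\dx ,
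\end{align*}
which is at most $C\Eh M_d\|v\|_\Gamma$ by \eqref{E4.7}. Young's inequality now gives $\|e\|_\Gamma\le C\Eh M_d$. With \eqref{E5.2} this proves the estimate for the control, and \eqref{E4.7} gives the one for the state.

In case (a), $K_h(b)$ is bounded independently of $h$. For (b) and (c) take $b_1=0$ and $1/s=1/2-1/p$. Since $|\{d<t\}|\le Ct$,
\[
K_h(b)\le\|b\|_p\|(d+h)^{-1/2}\|_s\le C\Big(\int_0^1(t+h)^{-s/2}\,\mathrm dt\Big)^{1/s}.
\]
This is $O(|\log h|^{1/2})$ for $s=2$ and $O(h^{-1/p})$ for $s>2$. The statements for $p=2$ follow from $\beta(L)\le\|b\|_2$ and $\beta(L)\to0$.
\end{proof}

\begin{remark}
For weights $\beta_j<1/2$, the conditions on $b$ in \cite[Theorem 3.5(c)]{AMR} with integrability exponent $2$ imply $\nabla\cdot b\in L^{4/3}(\Omega)$ and $b\cdot n\in L^2(\Gamma)$. If also $b\in L^4(\Omega)^2$, as in the numerical example of that paper, then (a) applies. It gives order $h$ on every polygon without grading, and for every $g_\varphi\in L^2(\Gamma)$.
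\end{remark}

\section{Examples and lower bounds}\label{S6}

In this section $\Omega$ is still an arbitrary polygon, and
\begin{equation}\label{E6.1}
A=-\Delta,\qquad a_0=\nu=1,\qquad g_\varphi=0,\qquad\uad=L^2(\Gamma).
\end{equation}
We construct problems with known solutions. Write $\curl\psi=(\partial_2\psi,-\partial_1\psi)$, and suppose that $b\in L^2(\Omega)^2$, $\varphi\in X_{-\sigma_0}$ and $\psi\in H_0^1(\Omega)$ satisfy
\begin{equation}\label{E6.2}
\nabla\varphi+b\varphi=\curl\psi .
\end{equation}
Then $a(z,\varphi)=\int_\Omega z\varphi\dx$ for all $z\in X_{\sigma_0}$. By Lemma \ref{L5.1}, $\bar u=-\varphi|_\Gamma$ is the optimal control for $y_d=y_{\bar u}-\varphi$, and \eqref{E2.6} gives $\|y_d\|_2\le C(\|\varphi\|_2+\|\varphi\|_\Gamma)$. In all examples below this quantity is uniformly bounded. As $\bar u$ depends linearly on $y_d$, we can normalize to $\|y_d\|_2\le1$ at the cost of a constant.

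For $p>2$ the optimal control will be a lacunary series, with each frequency generated by the drift in a separate strip. The idea is modelled on the lacunary examples for the Beurling transform in \cite{AIPP}.

\begin{theorem}\label{T6.1}
Assume \eqref{E6.1}, and let $2<p\le\infty$ and $B>0$. There are $c_0,C_0>0$, depending only on $\Omega$, $p$ and $B$, with the following property. For every nonnegative sequence $(\varepsilon_j)_{j\ge1}$ in the unit ball of $\ell^p$ there are data with $\|b\|_p\le B$ and $\|y_d\|_2\le1$ such that
\[
\|\bar u-v\|_\Gamma\ge c_0\,2^{-k}\Big(\sum_{j\le k}4^{j/p}\varepsilon_j^2\Big)^{1/2}
\]
for every step function $v$ on $\Gamma$ with at most $M$ jumps and every $k\ge1$ with $2^k\ge C_0M$. If $p=\infty$ and $\varepsilon_j\to0$, then $b\in C(\bar\Omega)^2$.
\end{theorem}

\begin{proof}
\emph{Step 1: the drift.} Choose coordinates and $l>0$ such that $\Omega\cap(-2l,2l)^2=(-2l,2l)\times(0,2l)$. Let $\zeta\in C_c^\infty((-2l,2l)^2)$ be equal to $1$ on $[-l,l]^2$. Let $\mathsf c$ and $\mathsf s$ be smooth functions on $[0,\infty)$ that equal $\cosh$ and $\sinh$ on $[0,1]$ and vanish on $[2,\infty)$. With $n_j=2^{j+1}\pi/l$ define
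\[
\chi_j=n_j^{-1}\cos(n_jx_1)\,\mathsf c(n_jx_2),\qquad\psi_j=-n_j^{-1}\sin(n_jx_1)\,\mathsf s(n_jx_2).
\]
The fields
\[
F_j=\curl\psi_j-\nabla\chi_j=\big(\sin(n_jx_1)(\mathsf c-\mathsf s')(n_jx_2),\ \cos(n_jx_1)(\mathsf s-\mathsf c')(n_jx_2)\big)
\]
are uniformly bounded and vanish outside the disjoint strips $1<n_jx_2<2$.

Put $\alpha_j=2^{j/p}\varepsilon_j$, $\chi=\zeta\sum_j\alpha_j\chi_j$ and $\psi=\zeta\sum_j\alpha_j\psi_j$. The norms of $\zeta\chi_j$ and $\zeta\psi_j$ in $H^1(\Omega)\cap C(\bar\Omega)$ are $O(2^{-j/2})$. As $p>2$, both series converge in this space, and $\psi\in H_0^1(\Omega)$. The field $F=\curl\psi-\nabla\chi$ is the sum of $\zeta\sum_j\alpha_jF_j$ and a uniformly bounded continuous field. Since the $j$-th strip has width $1/n_j$, we get $\|F\|_p\le C$. Also, $F$ is continuous on $\bar\Omega$ if $\alpha_j\to0$.

For a small $\kappa=\kappa(\Omega,p,B)>0$ we therefore have $\varphi:=1+\kappa\chi\ge1/2$, and $b:=\kappa F/\varphi$ satisfies $\|b\|_p\le B$. Equation \eqref{E6.2} holds with $\kappa\psi$. On $[-l,l]\times\{0\}$ the optimal control is
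\[
\bar u=-1-\kappa w,\qquad w(x)=\sum_j\alpha_jn_j^{-1}\cos(n_jx).
\]

\emph{Step 2: approximation by step functions.} Let $I=(-l,0)$, $t=\pi/n_k$ and $\delta(x)=w(x+t)-w(x)$. The terms with $j>k$ cancel, so
\[
\delta(x)=-2\sum_{j\le k}\alpha_jn_j^{-1}\sin(2^{j-k-1}\pi)\,\sin(n_jx+2^{j-k-1}\pi).
\]
Since $\sin(2^{j-k-1}\pi)\ge2^{j-k}$, orthogonality gives $\|\delta\|_I^2\ge2l\,n_k^{-2}\sum_{j\le k}\alpha_j^2$. The sum is lacunary, so $\|\delta\|_{L^4(I)}\le C\|\delta\|_I$; see \cite[Theorem V.8.20]{Zygmund}.

We have $v(x+t)=v(x)$ outside a set $E\subset I$ with $|E|\le Mt$. By H\"older's inequality, $\|\delta\|_E\le C(Mt)^{1/4}\|\delta\|_I\le\frac12\|\delta\|_I$ if $2^k\ge C_0M$ and $C_0$ is large. Hence
\[
2\|\bar u-v\|_\Gamma\ge\kappa\|\delta\|_{I\setminus E}\ge\frac\kappa2\|\delta\|_I ,
\]
which proves the claim.
\end{proof}

Quasi-uniform meshes have $O(h^{-1})$ boundary edges. So do the graded meshes of \cite{AMR}, for any fixed grading parameters. On all these meshes we can take $v=\bar u_h$ and $2^k\sim h^{-1}$. This gives the following lower bounds for the control error, up to constants.
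\[
\begin{array}{l|l|l}
\text{drift}&\varepsilon_j\text{, up to a factor}&\text{lower bound}\\\hline
\text{a single }b\in L^\infty(\Omega)^2&1&h|\log h|^{1/2}\\
\text{a single }b\in C(\bar\Omega)^2&j^{-1/4}&h|\log h|^{1/4}\\
\text{a single }b\in L^p(\Omega)^2,\ 2<p<\infty&j^{-1/2}&h^{1-1/p}|\log h|^{-1/2}\\
\|b\|_p\le B,\ b\text{ depending on }h&1\text{ if }j=k,\text{ else }0&h^{1-1/p}
\end{array}
\]

For $p=2$ we use a different mechanism: the drift concentrates the adjoint state in the sharpest corner.

\begin{theorem}\label{T6.2}
Assume \eqref{E6.1} and let the meshes be quasi-uniform.

\noindent{\rm(a)} There are $c_0,h_1>0$ such that for all $B\in(0,1]$ and $h\le h_1$ there are data with $\|b\|_2=B$, $\|y_d\|_2\le1$ and
\[
\|\bar u-Q_h\bar u\|_\Gamma\ge c_0B\,h^{1/2}|\log h|^{-1/2}\exp\big(B\sqrt{|\log h|/\omega}\,\big).
\]
{\rm(b)} If $\varepsilon(h)\to0$ as $h\to0$, there are fixed data $b\in L^2(\Omega)^2$ and $y_d\in L^2(\Omega)$ with
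\[
\limsup_{h\to0}\frac{\|\bar u-\bar u_h\|_\Gamma}{h^{1/2}\exp\big(\varepsilon(h)\sqrt{|\log h|}\,\big)}=\infty .
\]
\end{theorem}

\begin{proof}
(a) Let $r$ be the distance to a vertex with angle $\omega$. Choose $r_0$ such that $\Omega\cap\{r<r_0\}$ is a sector. Let $4\rho\sim h$ be the length of a boundary edge at this vertex, and put
\[
L=\log(r_0/\rho)=|\log h|+O(1),\qquad\kappa=\frac B{\sqrt{\omega L}},\qquad
v_{h,B}=\kappa\log^+\frac{r_0}{\max\{r,\rho\}} .
\]
Then $b=-\nabla v_{h,B}$ has $\|b\|_2^2=\kappa^2\omega L=B^2$, and $\varphi=\exp v_{h,B}$ satisfies \eqref{E6.2} with $\psi=0$. For small $h$ we have $4\rho<r_0$ and $\kappa\le1/4$. Thus $\varphi\le1+(r_0/r)^{1/4}$ is uniformly bounded in $L^2(\Omega)$ and in $L^2(\Gamma)$.

On the chosen edge, $\varphi\ge\varphi(\rho)=e^{\kappa L}$ for $r<\rho$, whereas $\varphi\le2^{-\kappa}\varphi(\rho)$ for $r>2\rho$. The $L^2$ distance of $\varphi$ from the constants on this edge is therefore at least
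\begin{equation}\label{E6.3}
\tfrac12\rho^{1/2}(1-2^{-\kappa})\,e^{\kappa L}.
\end{equation}
Since $1-2^{-\kappa}\ge\kappa/2$ and $\kappa L=B\sqrt{L/\omega}$, this proves (a).

(b) Let $B_n=2^{-n}$. Choose mesh sizes $h^{(n)}\le h_1$ tending to zero such that, with $L_n=|\log h^{(n)}|$,
\[
\varepsilon(h^{(n)})\le\frac{B_n}{2\sqrt\omega},\qquad B_nL_n^{-1/2}\exp\big(\tfrac12B_n\sqrt{L_n/\omega}\,\big)\ge n .
\]
Put $v=\sum_{n\ge1}v_{h^{(n)},B_n}\in H^1(\Omega)$, $b=-\nabla v$ and $\varphi=e^v$. By \eqref{E2.5}, $\varphi$ lies in every $L^q(\Omega)$ with $q<\infty$. Hence $\varphi\in X_{-\sigma_0}$, and \eqref{E6.2} holds with $\psi=0$. All summands of $v$ are nonnegative, nonincreasing functions of $r$. So the lower bound \eqref{E6.3} for the $n$-th summand remains valid for $\varphi$ on the $n$-th mesh. On that mesh the quotient in (b) is at least a fixed multiple of $n$.
\end{proof}

Part (b) shows that the last statement of Theorem \ref{T5.2} cannot be improved. For instance, there is a drift in $L^2(\Omega)^2$ for which the error is not $O(h^{1/2}|\log h|^k)$ for any $k$. Finally, we combine the upper and lower bounds.

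\begin{corollary}\label{C6.3}
Assume \eqref{E6.1} and let the meshes be quasi-uniform. For $B>0$ put
\[
e_p(h)=\sup\{\|\bar u-\bar u_h\|_{L^2(\Gamma)}:\ \|b\|_p\le B,\ \|y_d\|_2\le1\}.
\]
As $h\to0$, we have $e_\infty(h)\asymp h|\log h|^{1/2}$, and $e_p(h)\asymp h^{1-1/p}$ for $2<p<\infty$. If $B\le B_0$, then for small $h$
\[
c_0B\,|\log h|^{-1/2}\le\frac{e_2(h)}{h^{1/2}\exp\big(B\sqrt{|\log h|/\omega}\,\big)}\le C|\log h| .
\]
\end{corollary}

\begin{proof}
The constants $C$ and $h_0$ of Theorem \ref{T5.2} are uniform over these sets of drifts; for $p=2$ take $R=0$ in \eqref{E2.2}. The lower bounds follow from Theorems \ref{T6.1} and \ref{T6.2}(a).
\end{proof}

The restriction $B\le B_0$ serves only to make $C$ and $h_0$ uniform. Theorem \ref{T5.2} itself applies to every $b\in L^2(\Omega)^2$. We have not determined the exact power of $|\log h|$ in the critical case.

\end{document}
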